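\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Proportionally Fair Clustering from a Single Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Fain, Lyu, and Munagala proved that their Greedy Capture algorithm finds a $(1+\sqrt{2})$-proportional clustering in every metric space, and that this factor is tight for the algorithm. We give a simpler proof. Take the distance from a proposed new center to the current solution and divide it by $\sqrt{2}$. One line shows that every agent who would gain more than a factor of $1+\sqrt{2}$ is within this radius of the new center, and beyond this radius from all open centers. Greedy Capture never leaves a large group in that position. The argument selects no special agents, has no cases, and optimizes nothing.
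\end{abstract}

\section{Introduction}
When the points being clustered are people, a group that makes up a $1/k$ share of the population has a fair claim to one of the $k$ centers. Chen, Fain, Lyu, and Munagala~\cite{CFLM} formalized this claim as proportionality: no such group should be able to name a center that all of its members prefer to the solution. Exact proportionality can be impossible. Their main theorem says that a greedy algorithm achieves it up to a factor of $1+\sqrt{2}$, which to our knowledge is still the best guarantee for general instances.

The original analysis starts from a complaining group, picks out two of its members, and shows that they cannot both gain much. We start instead from the center that the group proposes. Its distance to the solution tells us a moment at which the algorithm would have had to open it.

As an example, suppose that some residents propose a site for a new school, $\sqrt{2}$ miles from the nearest existing one. A resident living $t \geq 1$ miles from the site already has a school within $t+\sqrt{2}$ miles, and so gains a factor of at most $1+\sqrt{2}$. A resident living within a mile of an existing school is at least $\sqrt{2}-1$ miles from the site, and again gains a factor of at most $1+\sqrt{2}$. Whoever gains more must therefore live within a mile of the site and have no school within a mile. The greedy algorithm is designed to leave no large group of that kind. Up to the choice of units, this is the whole argument.

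\subsection{Preliminaries and Definition of Proportionality}
We use the model of~\cite{CFLM}. An instance consists of a set $\N$ of $n \geq 1$ agents, a set $\M$ of $m$ feasible centers, an integer $1 \leq k \leq m$, and a metric $d$ on $\N \cup \M$, in which distinct elements may be at distance zero. Write $B(x,\delta) = \{i \in \N : d(i,x) \leq \delta\}$. For nonempty $X \subseteq \M$, let
\[
	D_p(X) = \min_{x \in X} d(p,x).
\]
Here $p$ may be a feasible center as well as an agent. Traveling from $p$ to $q$, and then to the center of $X$ nearest to $q$, gives the triangle inequality in the form $D_p(X) \leq d(p,q) + D_q(X)$.

\begin{definition}[\cite{CFLM}]
Let $\rho \geq 1$. A set $X \subseteq \M$ with $1 \leq |X| \leq k$ is $\rho$-\textbf{proportional} if there are no $y \in \M$ and $S \subseteq \N$ with $|S| \geq \lceil \frac{n}{k} \rceil$ such that $\rho \cdot d(i,y) < D_i(X)$ for all $i \in S$.
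\end{definition}

Greedy Capture may open fewer than $k$ centers. If exactly $k$ are required, one can add arbitrary centers, which increases no $D_i(X)$ and so preserves $\rho$-proportionality. The tight instance below stays tight however this is done.

\subsection{Results and Outline}
In Section~\ref{sec:theory} we state Greedy Capture and prove Theorem~1 of~\cite{CFLM} in full. The algorithm and the constant are unchanged, the metric is arbitrary, nothing is assumed about $\N \cap \M$, and no outside result is used. Our contribution is the proof of the upper bound, whose only calculation is the chain of inequalities~\eqref{eq:chain}. For tightness we use the instance of~\cite{CFLM}, but place it on the real line, so that there is no distance table to verify. The separate results of~\cite{CFLM} on the $k$-median objective and on sampling are not treated here. Section~\ref{sec:open} lists some open questions.

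\subsection{Related Work}
\textbf{Analyses of Greedy Capture.} The proof in~\cite{CFLM} takes the member of $S$ farthest from $y$ and uses her distance as a radius. A case distinction then supplies a second member who is within that radius of an open center. The smaller of their two improvement ratios is bounded in three steps by $\max_{z} \min(z, 2+1/z)$.

The work closest to ours is that of Micha and Shah~\cite{MS}. They start from the first member of $S$ to be captured and the center $x$ that captures her, and enclose $S$ in a ball whose radius is a multiple of $d(x,y)$. The multiplier, which they call the Apollonius radius, is at most $\frac{1}{\rho-1}$ in any metric. This leads to the condition $\frac{1}{\rho-1} \cdot \frac{\rho+1}{\rho} \leq 1$. The two factors correspond to the two halves of~\eqref{eq:chain}. An estimate like the left half also appears in~\cite[Lemma~1]{CFLM}, where it serves to write proportionality as a linear constraint. Thus the individual estimates are not new. The simplification is to apply both of them to the \emph{same, arbitrary} agent, with $D_y(X)$ in the middle. We then need no farthest agent, first captured agent, or capturing center, and we never compare one agent with another.

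\textbf{Justified Representation.} Aziz, Lee, Morota Chu, and Vollen~\cite{ALMV} and Kellerhals and Peters~\cite{KP24} derive the factor $1+\sqrt{2}$ from representation axioms. The property of Greedy Capture that ends our proof is the one called metric justified representation in~\cite{KP24}. We verify it directly.

\textbf{Plurality Points.} Choosing one center against deviations by a majority is the $\beta$-plurality problem; see~\cite{KP26} for the connection. Filtser and Filtser~\cite{FF} obtained the same constant for it, also by considering the distance between the chosen point and its challenger. Cookson, Deltl, and Oh~\cite[Lemma~4.1 and Theorem~4.2]{CDOa} recently gave a short existence proof for this single center problem. They compare two agents at each step of a cycle of deviations, and multiply the resulting factors $\frac{\rho+1}{\rho(\rho-1)}$. That proof does not address general $k$ or Greedy Capture.

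\section{Existence and Computation of Approximately Proportional Solutions}
\label{sec:theory}
Algorithm~\ref{alg:ball} is the algorithm of~\cite{CFLM}. All feasible centers grow balls of a common radius $\delta$, and $U$ is the set of agents not yet \emph{captured}. Ties in line~4 are broken arbitrarily.

\begin{algorithm}[h]
\caption{Greedy Capture~\cite{CFLM}}
\label{alg:ball}
\begin{algorithmic}[1]
	\STATE $X \gets \emptyset$; $U \gets \N$
	\FOR{$\delta$ increasing continuously from $0$, as long as $U \neq \emptyset$}
		\STATE $U \gets U \setminus \bigcup_{x \in X} B(x,\delta)$
		\WHILE{some $x \in \M \setminus X$ has $|B(x,\delta) \cap U| \geq \lceil \frac{n}{k} \rceil$}
			\STATE $X \gets X \cup \{x\}$; $U \gets U \setminus B(x,\delta)$
		\ENDWHILE
	\ENDFOR
	\STATE return $X$
\end{algorithmic}
\end{algorithm}

The sets $X$ and $U$ change only when $\delta$ is one of the $mn$ distances $d(i,x)$. At the largest of these every ball equals $\N$, so the algorithm has stopped by then. Each opening removes at least $\frac{n}{k}$ agents from $U$, and hence the output satisfies $1 \leq |X| \leq k$.

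\begin{theorem}[{\cite[Theorem~1]{CFLM}}]
\label{thm:main}
The output of Algorithm~\ref{alg:ball} is $(1+\sqrt{2})$-proportional on every instance, and this factor is tight for the algorithm.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $X$ be the output. Suppose that for some $y \in \M$, all members $i$ of a set $S$ of at least $\lceil \frac{n}{k} \rceil$ agents satisfy $(1+\sqrt{2})\, d(i,y) < D_i(X)$, or equivalently $d(i,y) < (\sqrt{2}-1)\, D_i(X)$. Then for every $i \in S$,
\begin{equation}
\label{eq:chain}
	\sqrt{2}\, d(i,y) \;<\; D_i(X) - d(i,y) \;\leq\; D_y(X) \;\leq\; D_i(X) + d(i,y) \;<\; \sqrt{2}\, D_i(X).
\end{equation}
The outer steps restate the assumption, and the inner steps are the triangle inequality. So the radius $r = D_y(X)/\sqrt{2}$ satisfies $d(i,y) < r < D_i(X)$ for all $i \in S$.

An agent $i$ cannot be captured while $\delta < D_i(X)$. Hence the algorithm reaches $\delta = r$, and finishes lines 3--5 for this radius with $S \subseteq B(y,r) \cap U$. This is impossible: if $y$ is open then it has captured its ball, and otherwise the loop in line~4 cannot have ended.
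\end{proof}

\begin{proof}[Proof of tightness]
Fix $0 \leq \epsilon \leq 1$. On the real line, place
\[
	\text{agents at } -1-\epsilon,\ \ \sqrt{2}-1,\ \ \sqrt{2}+1, \qquad \text{feasible centers at } 0,\ \ \sqrt{2}.
\]
Add a second copy of these five points, shifted by $100$, and let $k=3$, so that $\lceil \frac{n}{k} \rceil = 2$.\footnote{For $\epsilon = 0$, the distances within each copy are those tabulated in~\cite{CFLM}. We perturb them differently, because for $\epsilon>0$ that table misses the triangle inequality slightly: in its notation, $d(a_1,x_2) = 1+\sqrt{2}$, while the path $a_1, x_1, a_2, x_2$ has length $1+\sqrt{2}-\epsilon$.}

No ball contains two agents while $\delta < 1$. At $\delta = 1$, in each copy, the center $\sqrt{2}$ opens and captures the agents at $\sqrt{2} \pm 1$. This is forced if $\epsilon > 0$, and is a permitted way to break the tie if $\epsilon = 0$. The two remaining agents are $100$ apart and are captured at $\delta = 1+\epsilon+\sqrt{2}$, so nothing else opens.

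Even if a third center is added to the output, one copy is still served by its center $\sqrt{2}$ alone. There, the agents at $-1-\epsilon$ and $\sqrt{2}-1$ can move to $0$, gaining factors of
\[
	1 + \frac{\sqrt{2}}{1+\epsilon} \qquad \text{and} \qquad \frac{1}{\sqrt{2}-1} = 1+\sqrt{2}.
\]
The solution is therefore not $\rho$-proportional for any $\rho < 1 + \frac{\sqrt{2}}{1+\epsilon}$. The bound is attained exactly at $\epsilon = 0$, and is approached under every tie-breaking rule as $\epsilon \to 0$.
\end{proof}

\section{Conclusion and Open Directions}
\label{sec:open}
We have shown that the guarantee of Greedy Capture against a center $y$ can be read off at the single radius $r = D_y(X)/\sqrt{2}$. Inequality~\eqref{eq:chain} involves neither the algorithm nor the size of the group. For any nonempty $X$, it places all agents who gain more than a factor of $1+\sqrt{2}$ from $y$ inside $B(y,r) \setminus \bigcup_{x \in X} B(x,r)$. Metric justified representation says that sets of this form have fewer than $\frac{n}{k}$ members, so the same line also recovers the bound of~\cite{KP24} for every solution satisfying that axiom.

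The best factor achievable by any solution remains open, as far as we know. It lies between $2.1508$~\cite{CDOa} and $1+\sqrt{2}$. When $\N \subseteq \M$, a $2$-proportional solution always exists~\cite{CDOb}, by an argument based on Scarf's theorem. Does that result also have an elementary proof, and can such a solution be found in polynomial time?

\end{document}
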